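# THE MAXIMUM PRINCIPLE WITH A LAGRANGIAN PLANE OF BOUNDED VARIATION

Claude

*Autonomous unpublished manuscript*

Boltyanskiy [1] proved that the maximum principle is necessary for time optimality, whatever topological space serves as the control domain; measurable controls are treated in [2]. In this note the conclusion is strengthened, at the price of a second continuous derivative in the phase variable. The adjoint vector can be chosen so that the velocity of the extremal lies in a moving Lagrangian plane of bounded variation. Along any prescribed smooth family of two-sided variations, the same plane gives a lower bound, with a summable modulus, for the sharpness of the maximum of the Hamiltonian (Theorem 2). The control domain remains arbitrary, the control is only measurable with values in a compact set, and no normality is assumed.

Nonsmooth versions of the principle, such as [3], weaken its hypotheses. The Goh and Legendre–Clebsch conditions of [4–6] strengthen its conclusion, but their bracket relations concern singular controls. Closest to this note is the theory of the index of the second variation and of Jacobi curves [7–10], especially the work of Agrachev and Beschastnyi [9]. As far as I know, the relations (8), (9) below and their consequences are new. They contain Goh's condition, and they also give bracket conditions at every individual instant, with no singular arc present. For example, for a smooth control-affine system with control in a ball, the matrix of brackets must have rank at most two at each switching (Theorem 4). It follows that a generic system of this kind, with $m$ controls in dimension $m<n\le (m^2-m+2)/4$, has only smooth optimal controls (Theorem 5).

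Let a point $x\in\mathbb R^n$ move according to
$$\dot x=f(x,u),\qquad u\in U, \tag{1}$$
where $U$ is a topological space and $f,f_x,f_{xx}$ are continuous on $\mathbb R^n\times U$. A *control* is a measurable map of a segment into a compact subset of $U$. A control $u(t)$, $0\le t\le T$, with trajectory $x(t)$ is *optimal* if no control carries $x(0)$ to $x(T)$ in a shorter time. We fix an optimal control, with $T>0$.

Write $z=(x,\psi)\in\mathbb R^{2n}$, $f_a=f(\cdot,a)$ and $H_a(z)=\psi\cdot f_a(x)$. Put
$$J(\xi,\eta)=(\eta,-\xi),\qquad \sigma(\zeta,\zeta')=J\zeta\cdot\zeta',\qquad \vec H=J\nabla H .$$
For vector fields $g,g'$ with bracket $[g,g']=g'_xg-g_xg'$ we have
$$\sigma\big(J\nabla(\psi\cdot g),\,J\nabla(\psi\cdot g')\big)=\psi\cdot[g,g']. \tag{2}$$
The maximum principle provides $\psi(t)\ne0$ and a constant $\nu\ge0$ such that, almost everywhere,
$$\dot z=\vec H_{u(t)}(z),\qquad H_{u(t)}(z(t))=\max_{a\in U}H_a(z(t))=\nu . \tag{3}$$

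A *Lagrangian plane* is an $n$-dimensional subspace $\Lambda\subset\mathbb R^{2n}$ on which $\sigma$ vanishes. The orthogonal projection $P$ onto such a plane satisfies $(I-P)J=JP$, so that $\operatorname{dist}(J\zeta,\Lambda)=|P\zeta|$. Distances between planes, and the total variation of a curve of planes, are measured by the operator norm of the difference of the projections.

We use three kinds of variations together: needles, changes of time, and a *two-sided family* $v(t,\theta)$. Here $\theta$ ranges over a ball about $0$ in $\mathbb R^r$, and we require the following:

- $v(t,0)=u(t)$, and $v$ is measurable in $t$, with values in a compact subset of $U$;
- $f(x,v(t,\theta))$ is of class $C^2$ in $(x,\theta)$, and its derivatives up to order two are bounded when $x$ is bounded.

The empty family, $r=0$, is available for every $U$. If $U$ is a smooth manifold and $f$ is of class $C^2$, the flows of finitely many vector fields on $U$ give one family containing all directions tangent to $U$ at $u(t)$. We fix a family.

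For $w=(w_0,\theta)\in\mathbb R^{1+r}$ put
$$F(t,x,w)=(1+w_0)\,f(x,v(t,\theta)).$$
For a small step function $w(t)$, let $E(w)$ be the value at $T$ of the solution of $\dot x=F(t,x,w(t))$ issuing from $x(0)$. After a change of time this solution is a trajectory of (1), of duration $T+\int w_0\,dt$.

Given a solution of (3), define the following bounded measurable matrices, all derivatives being taken at $z=z(t)$, $w=0$:
$$R=-\partial_\theta^2H_{v(t,\theta)},\qquad Y=\partial_\theta\vec H_{v(t,\theta)},$$
$$S=\nabla_z^2H_{u(t)}=\begin{pmatrix}S_1&A^{\top}\\ A&0\end{pmatrix},\qquad D=\partial_w\nabla_z(\psi\cdot F)=\begin{pmatrix}D_1\\ D_2\end{pmatrix}.$$
Thus $A=F_x$, $D_2=F_w$ and $JDw=w_0\dot z+Y\theta$. By (3), $\partial_\theta H_{v(t,\theta)}=0$ and $R\ge0$ almost everywhere. Differentiating the equation $\dot x=F$ twice and using the adjoint equation, we find that $\psi(T)\cdot E''(0)[w,w]$ equals
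$$Q(w)=K(w,w)-\int_0^TR\theta\cdot\theta\,dt,\qquad K(w,w')=\int_0^T\big(S_1\xi\cdot\xi'+D_1w\cdot\xi'+D_1w'\cdot\xi\big)dt. \tag{4}$$
Here $\dot\xi=A\xi+D_2w$, $\xi(0)=0$, and $\xi'$ corresponds to $w'$ in the same way. These forms are continuous on $L^2=L^2([0,T],\mathbb R^{1+r})$.

The next statement is essentially known (see [7] and [5, Ch. 20]). We prove it in the form needed here.

**Lemma.** *There is a solution of (3), with $|\psi(0)|=1$ and $\nu\ge0$, for which $Q$ is not positive definite on any $(n+1)$-dimensional subspace of $L^2$.*

*Proof.* Choose a finite-dimensional Euclidean space $W$ of step functions and finitely many pairs $(\tau_j,a_j)\in[0,T]\times U$. Interrupt the motion $\dot x=F(t,x,w(t))$ at each $\tau_j$, and follow $f_{a_j}$ for a time $\varepsilon_j$ before resuming it. The end point $E(q)$ is a $C^2$ function of $q=(w,\varepsilon)$ near $0$. If all $\varepsilon_j\ge0$, it is reached by (1) in time $T+\ell(q)$, where $\ell(q)=\int w_0\,dt+\sum\varepsilon_j$.

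For $l=1,2,\dots$ let $q_l$ minimize
$$\Phi_l(q)=\ell(q)+\tfrac l2|E(q)-x(T)|^2+|q|^4$$
over the part of a small closed ball where all $\varepsilon_j\ge0$. Since $\Phi_l(q_l)\le0$, any limit point $q$ satisfies $E(q)=x(T)$ and $\ell(q)+|q|^4\le0$. Optimality gives $\ell(q)\ge0$. Hence $q_l\to0$.

Let $(\nu_l,p_l)$ be the unit vector in the direction of $\big(1,-l(E(q_l)-x(T))\big)$. Pass to a subsequence converging to $(\nu,p)$, and let $\psi$ solve $\dot\psi=-A^\top\psi$, $\psi(T)=p$. The first-order conditions at $q_l$ give in the limit
$$\nu\ge0,\qquad\int_0^T(\psi\cdot F_ww-\nu w_0)\,dt=0\quad(w\in W),\qquad H_{a_j}(z(\tau_j))\le\nu. \tag{5}$$
The second-order condition in $w$ gives $p_l\cdot E''(q_l)[w,w]\le o(1)|w|^2$ for all $w\in W$ with $E'(q_l)w=0$. Every $(n+1)$-dimensional subspace of $W$ contains a unit vector of this kind. So $p\cdot E''(0)$ is not positive definite on any such subspace.

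The unit vectors $(\nu,p)$ that have this property and satisfy (5) form a nonempty compact set. This set decreases when $W$ and the set of pairs are enlarged. Therefore one vector serves for all choices. For this vector (5) implies (3). Also $p\ne0$, since otherwise $\nu=0$ as well. It remains to rescale $(\nu,\psi)$ and to use the density of step functions in $L^2$. ∎

From now on $\psi$ is the vector given by the Lemma. Put $M=\int_0^T\|S(t)\|\,dt$. For $\varepsilon>0$ let
$$R_\varepsilon=\operatorname{diag}(0,R)+\varepsilon I,\qquad N=DR_\varepsilon^{-1}D^\top\ge0,$$
and for $0\le\lambda\le1$ consider the linear Hamiltonian system
$$\dot\zeta=J(S+\lambda N)\zeta,\qquad \zeta=(\xi,\eta),\qquad \xi(0)=0. \tag{6}$$
The values of its solutions at time $t$ form a Lagrangian plane $\Lambda^\lambda(t)$. Let $P_\varepsilon(t)$ be the projection onto $\Lambda^1(t)$. The coefficients of (6) are in general unbounded as $\varepsilon\to0$, but the total rotation of this plane stays bounded.

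**Theorem 1.** *For every $\varepsilon>0$, the nonnegative function $k_\varepsilon=\operatorname{tr}(P_\varepsilon N)$ and the projection $P_\varepsilon$ satisfy*
$$\int_0^Tk_\varepsilon\,dt\le\frac{3\pi n}2+nM,\qquad \operatorname{Var}P_\varepsilon\le\frac{3\pi n}2+(n+1)M.$$

*Proof.* We first show that
$$\sum_{0\le\lambda\le1}\dim\big(\Lambda^\lambda(T)\cap\{\eta=0\}\big)\le n. \tag{7}$$
The value $\lambda=0$ contributes nothing, because $\Lambda^0(t)=\{\xi=0\}$. Let $\lambda>0$, let $\zeta$ solve (6) with $\eta(T)=0$, and put $w=\lambda R_\varepsilon^{-1}D^\top\zeta$. Then
$$\dot\xi=A\xi+D_2w,\qquad \dot\eta=-S_1\xi-A^\top\eta-D_1w .$$
In particular, $w=0$ forces $\zeta=0$. For any $w'\in L^2$ the product $\eta\cdot\xi'$ vanishes at both ends of $[0,T]$. Integrating its derivative, we get
$$K(w,w')=\int_0^T D^\top\zeta\cdot w'\,dt=\frac1\lambda\int_0^TR_\varepsilon w\cdot w'\,dt .$$
So $w$ is an eigenvector of the symmetric form $K$ relative to the scalar product $\int R_\varepsilon w\cdot w'\,dt$, with eigenvalue $1/\lambda\ge1$. Eigenvectors belonging to different $\lambda$ are orthogonal. On the span of all of them, (4) gives $Q(w)\ge\varepsilon\|w\|_{L^2}^2$. The Lemma now yields (7).

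Let $Z=\binom{\Xi}{\Psi}$ be the $2n\times n$ matrix solution of (6) with $\Xi(0)=0$, $\Psi(0)=I$, and put $G=\Psi+i\Xi$. Since $\Xi^\top\Psi$ is symmetric, $G^*G=Z^\top Z$ is real and positive definite. Hence $\Omega=G\bar G^{-1}$ is unitary. Since $\Omega+I=2\Psi\bar G^{-1}$, the multiplicity of $-1$ as an eigenvalue of $\Omega$ is $\dim(\Lambda^\lambda(t)\cap\{\eta=0\})$.

Let $\varphi(\lambda,t)$ be the continuous argument of $\det G$ on $[0,1]\times[0,T]$ with $\varphi(\lambda,0)=0$. For $\lambda=0$ the matrix $G$ is real, so $\varphi(0,t)=0$ and $\Omega=I$. We may write the eigenvalues of $\Omega$ at $t=T$ as $e^{i\alpha_j(\lambda)}$, with continuous $\alpha_j$ and $\alpha_j(0)=0$. Then $\sum_j\alpha_j(\lambda)=2\varphi(\lambda,T)$.

Suppose that $\alpha_j(\lambda)$ is an odd multiple of $\pi$ for exactly $m_j$ values of $\lambda$. Then $\alpha_j(1)\le\pi+2\pi m_j$, and $\sum m_j\le n$ by (7). Therefore
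$$\varphi(1,T)\le 3\pi n/2 .$$
On the other hand, for $\lambda=1$,
$$\partial_t\varphi=\operatorname{Im}\operatorname{tr}(G^{-1}\dot G)=\operatorname{tr}\big((Z^\top Z)^{-1}(\Psi^\top\dot\Xi-\Xi^\top\dot\Psi)\big)=\operatorname{tr}\big(P_\varepsilon(S+N)\big)\ge k_\varepsilon-n\|S\|,$$
where we used $P_\varepsilon=Z(Z^\top Z)^{-1}Z^\top$. This proves the first estimate.

Finally, $\dot P_\varepsilon$ is the sum of $(I-P_\varepsilon)J(S+N)P_\varepsilon$ and its transpose. These are the two off-diagonal blocks of $\dot P_\varepsilon$ relative to the plane and its orthogonal complement. Thus
$$\|\dot P_\varepsilon\|=\|P_\varepsilon(S+N)P_\varepsilon\|\le\|S\|+k_\varepsilon,$$
and the second estimate follows. ∎

**Theorem 2 (the maximum principle with a Lagrangian plane).** *Let $U$ be any topological space, let $f,f_x,f_{xx}$ be continuous, let $u(t)$, $0\le t\le T$, be optimal, and let a two-sided family with $r\ge0$ parameters be given. Then there exist a solution of (3) with $|\psi(0)|=1$ and $\nu\ge0$, Lagrangian planes $\Lambda(t)$, and a measurable function $k(t)\ge0$ such that, for almost all $t$,*
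$$\dot z(t)\in\Lambda(t),\qquad \operatorname{dist}\big(Y(t)\theta,\Lambda(t)\big)^2\le k(t)\,R(t)\theta\cdot\theta\quad\text{for all }\theta\in\mathbb R^r, \tag{8}$$
*and*
$$\int_0^Tk\,dt\le\frac{3\pi n}2+nM,\qquad \operatorname{Var}\Lambda\le\frac{3\pi n}2+(n+1)M. \tag{9}$$

The objects $\psi,\Lambda,k$ may depend on the family. The number $M$, however, is bounded in terms of $T$ and of bounds for $f_x,f_{xx}$ along the process alone.

*Proof.* By Theorem 1 and Helly's selection theorem, there is a sequence $\varepsilon_l\to0$ for which $P_{\varepsilon_l}(t)$ converges at every $t$. The limit $P(t)$ is the projection onto a Lagrangian plane $\Lambda(t)$. Put $k=\liminf k_{\varepsilon_l}$. Fatou's lemma and the lower semicontinuity of the variation give (9).

The number $k_\varepsilon$ is the squared Hilbert–Schmidt norm of $P_\varepsilon DR_\varepsilon^{-1/2}$. Hence, for almost all $t$ and all $w=(w_0,\theta)\in\mathbb R^{1+r}$,
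$$|P_\varepsilon Dw|^2\le k_\varepsilon\,\big(R\theta\cdot\theta+\varepsilon|w|^2\big).$$
Where $k(t)<\infty$, we pass to the lower limit and obtain
$$\operatorname{dist}(w_0\dot z+Y\theta,\Lambda)^2=|PDw|^2\le k\,R\theta\cdot\theta .$$
The cases $\theta=0$ and $w_0=0$ are the two assertions of (8). ∎

The plane can be eliminated from these conditions. Call $a\in U$ a *right limit value* of $u$ at $\tau$ if, for every neighborhood $O$ of $a$ and every $\delta>0$, the set $\{t\in(\tau,\tau+\delta):u(t)\in O\}$ has positive measure. Left limit values are defined likewise. Let $g_j$ be the vector field $\partial f(\cdot,v(t,\theta))/\partial\theta_j$ at $\theta=0$.

**Theorem 3.** *Under the hypotheses of Theorem 2, its vector $\psi$ has the following properties.*

*(a) At every instant $\tau$, any two right limit values $a,b$ of $u$, and also any two left limit values, satisfy*
$$\psi(\tau)\cdot[f_a,f_b](x(\tau))=0 .$$

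*(b) If the instants $\tau_j$ are distinct, and $a_j$ is a left and $b_j$ a right limit value at $\tau_j$, then*
$$\sum_j\big|\psi(\tau_j)\cdot[f_{a_j},f_{b_j}](x(\tau_j))\big|\le\Big(\frac{3\pi n}2+(n+1)M\Big)\|\dot z\|_\infty^2 .$$

*(c) For almost all $t$ and all $1\le i,j\le r$,*
$$\big(\psi\cdot[g_i,g_j]\big)^2\le2\|Y\|^2\,k\,(R_{ii}+R_{jj}).$$

*Proof.* By (9), the one-sided limits $\Lambda(\tau\pm)$ exist. Let $a$ be a right limit value. Since $\vec H_b(z)$ is continuous in $(z,b)$, there are instants $t_l\downarrow\tau$, avoiding any given null set, with $\dot z(t_l)\to\vec H_a(z(\tau))$. Hence
$$\vec H_a(z(\tau))\in\Lambda(\tau+),\qquad |\vec H_a(z(\tau))|\le\|\dot z\|_\infty, \tag{10}$$
and similarly on the left. Together with (2), this gives (a).

For $\zeta\in\Lambda(\tau-)$ and $\zeta'\in\Lambda(\tau+)$ we have
$$|\sigma(\zeta,\zeta')|\le\|P(\tau+)-P(\tau-)\|\,|\zeta|\,|\zeta'|.$$
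Summing over the instants $\tau_j$ gives (b).

For arbitrary vectors $\zeta,\zeta'$ and any Lagrangian plane $\Lambda$,
$$|\sigma(\zeta,\zeta')|\le|\zeta'|\operatorname{dist}(\zeta,\Lambda)+|\zeta|\operatorname{dist}(\zeta',\Lambda). \tag{11}$$
Applied to two columns of $Y$, this and (8) give (c). ∎

Where $R_{ii}=R_{jj}=0$, assertion (c) is Goh's condition. Elsewhere it says that the square of Goh's expression, divided by $R_{ii}+R_{jj}$, is summable. This is a restriction even when the Legendre form $R$ degenerates at only one instant.

We apply this to the system
$$\dot x=f_0(x)+\sum_{i=1}^mu_if_i(x),\qquad u\in U\subset\mathbb R^m,\quad m\ge2. \tag{12}$$
Here the fields are of class $C^\infty$, and $U$ is a compact convex body whose boundary is $C^\infty$ and has positive principal curvatures, for instance a ball. Put
$$h_i=\psi\cdot f_i,\qquad h=(h_1,\dots,h_m),\qquad B_{ij}=\psi\cdot[f_i,f_j]\quad(0\le i,j\le m).$$
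We regard $B$ as a skew form on $\mathbb R^{m+1}$. Where $h\ne0$, condition (3) gives $u=\gamma(h)$, with $\gamma$ smooth and positively homogeneous of degree zero, and the control is smooth. Where $h=0$, the maximum condition does not restrict the control.

For $a\in\partial U$, let $\Pi_a\subset\mathbb R^{m+1}$ be the hyperplane spanned by $(1,a)$ and $\{0\}\times T_a\partial U$. Limits and smoothness of controls are understood up to changes on a null set.

**Theorem 4.** *Every optimal control of (12) admits a solution of (3), with $\psi\neq0$ and $\nu\ge0$, that has the following property. At every instant $\tau$ where $h=0$ and $B\ne0$, the one-sided limits of $u$ exist, each such limit $a$ lies in $\partial U$, and $B$ vanishes on $\Pi_a$. In particular,*
$$\operatorname{rank}B\le2\quad\text{at every instant where }h=0 .$$

*Proof.* Let $\chi$ be a smooth defining function of $U$. Enumerate the fields $\chi\partial_i$ and $(\partial_i\chi)\partial_j-(\partial_j\chi)\partial_i$ on $U$ as $V_1,\dots,V_r$. They span $\mathbb R^m$ at interior points and $T_a\partial U$ at boundary points $a$. Let $v(t,\theta)$ be the image of $u(t)$ under the time-one flow of $\sum\theta_jV_j$, and apply Theorem 2 to this family.

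Define $L(z):\mathbb R^{m+1}\to\mathbb R^{2n}$ by $Lc=\sum_{i=0}^mc_i\vec h_i$. Then
$$B(c,c')=\sigma(Lc,Lc'),\qquad \dot z=L(1,u),\qquad Y\theta=L\Big(0,\sum\theta_jV_j(u)\Big),\qquad \|R\|\le C|h| .$$
For almost all $t$ at which $u(t)$ is interior to $U$, we have $h=0$. Then (8) puts the whole range of $L$ in $\Lambda(t)$, and so $B=0$.

On the compact set $\partial U$, the maps $\theta\mapsto\sum\theta_jV_j(a)\in T_a\partial U$ have uniformly bounded right inverses. So, for almost all $t$ with $u(t)\in\partial U$, (8) gives
$$\operatorname{dist}(Lc,\Lambda(t))^2\le Ck(t)\,|h(t)|\,|c|^2\qquad(c\in\Pi_{u(t)}), \tag{13}$$
with $C$ depending only on $U$.

Suppose that $h(\tau)=0$, $B(\tau)\ne0$ and $\tau<T$. Then $u(t)\in\partial U$ for almost all $t$ near $\tau$, and $|h(t)|=O(|t-\tau|)$. The function $k$ is summable, while $1/(t-\tau)$ is not. Hence there are instants $t_l\downarrow\tau$ at which (13) holds and $k(t_l)|h(t_l)|\to0$. We may assume that $u(t_l)\to a\in\partial U$. In the limit,
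$$L(z(\tau))\,\Pi_a\subset\Lambda(\tau+).$$

The form $B(\tau)$ vanishes on the subspace $L(z(\tau))^{-1}\Lambda(\tau+)$. Since $B(\tau)\ne0$, this subspace is proper, and so it equals $\Pi_a$. By (10), every right limit value $b$ satisfies $(1,b)\in\Pi_a$. Strict convexity of $U$ forces $b=a$. As $U$ is compact, $a$ is the right limit of $u$.

The left side is treated in the same way. A skew form that vanishes on a hyperplane has rank at most two. ∎

For the ball, Agrachev and Biolo [11] described the extremals with a jump that pass through points where $h=0$. In [12] they proved the optimality of such extremals in certain cases, where either $m=2$ or $\psi$ annihilates the brackets of $f_1,\dots,f_m$. Theorem 4 shows that for $m\ge3$ there is an obstruction, of codimension $\binom{m-1}2$ in the space of forms $B$. It also covers the borderline case, studied for $n=4$, $m=2$ in [13], with no nondegeneracy assumption other than $B\neq0$. For generic systems with control in a ball of even dimension, extremal controls are known to be smooth outside a countable set [14]. For optimal controls we obtain more in the following ranges of dimensions, for either parity of $m$.

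**Theorem 5.** *Consider the system (12).*

*(a) If the vectors $f_1,\dots,f_m$ and $[f_i,f_j]$, $0\le i<j\le m$, span $\mathbb R^n$ at every point, then every optimal control has one-sided limits at every instant.*

*(b) Suppose that, whenever $\psi\ne0$ and $h(x,\psi)=0$, the form $B(x,\psi)$ vanishes on none of the hyperplanes $\Pi_a$; it suffices that its rank exceed two. Then every optimal control is of class $C^\infty$. For optimal trajectories of duration $T\le1$ lying in a fixed compact set,*
$$|u^{(j)}(t)|\le C_jT^{-j},\qquad j=1,2,\dots,$$
*with constants that do not depend on the trajectory.*

*(c) Let $n>m$. The hypothesis of (a) holds for an open dense set of systems $(f_0,\dots,f_m)$, in the Whitney $C^\infty$ topology, if $4n\le m^2+3m$. The same is true of the hypothesis of (b) if $4n\le m^2-m+2$.*

*Proof.* In case (a), $h$ and $B$ cannot vanish together, and Theorem 4 applies.

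In case (b), Theorem 4 shows that $h$ never vanishes, so $u=\gamma(h)$ is smooth. For the trajectories in the estimate, $z(t)$ stays in a fixed compact set on which $\psi\ne0$. In particular $M$ is uniformly bounded. By compactness there is $\delta>0$ such that, on this set, $|h|\le\delta$ implies $\|B|_{\Pi_a}\|\ge\delta$ for all $a\in\partial U$.

By (11) and (13), $\|B|_{\Pi_{u(t)}}\|^2\le Ck|h|$. Hence $1/|h|\le C(1+k)$ almost everywhere, and (9) gives
$$\int_0^T\frac{dt}{|h(t)|}\le C .$$
For any $t_0$ we have $|h(t)|\le|h(t_0)|+C|t-t_0|$. So the last integral is at least $C^{-1}\log\big(1+CT/(2|h(t_0)|)\big)$. Thus $|h|\ge cT$, with a uniform $c>0$.

Put $t=Ts$ and $\tilde h=h/T$. Then
$$u=\gamma(\tilde h),\qquad \frac{d\tilde h_j}{ds}=B_{0j}(z)+\sum_{i=1}^mu_iB_{ij}(z),\qquad \frac{dz}{ds}=T\,L(z)(1,u).$$
Each derivative of $\gamma$ is bounded on $|\tilde h|\ge c$. By induction, each derivative of $u$ with respect to $s$ is uniformly bounded. This proves (b).

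For (c), let $\mathcal B$ be either $\{0\}$ or the set of skew forms of rank at most two. Its codimension is $d=\binom{m+1}2$ or $d=\binom{m-1}2$, respectively. Fix a unit vector $\psi$, and consider the 1-jets of systems for which $h=0$ and $B\in\mathcal B$. The equation $h=0$ imposes $m$ independent conditions.

Let $e$ be the dimension of the kernel of the matrix $(f_0,\dots,f_m)$. As the Jacobians of the fields vary, $B$ depends linearly on them and runs through all skew forms vanishing on this kernel. So $B\in\mathcal B$ has codimension at least $d-\binom e2$ in the space of Jacobians.

If $e\ge2$, the map $(f_1,\dots,f_m):\mathbb R^m\to\psi^\perp$ has a kernel of dimension at least $e-1$. Since $n-1\ge m$, this is a further condition on the values of the fields, of codimension at least $(e-1)^2\ge\binom e2$. In every case the total codimension is at least $m+d$.

The union over all unit $\psi$ is a closed semialgebraic set of jets, of codimension at least $m+d-n+1$. This exceeds $n$ when $2n\le m+d$. By Thom's transversality theorem, the systems whose jets avoid this set then form an open dense set. The two values of $d$ give the two stated inequalities. ∎

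Three examples show that the new conditions do not follow from (3), and that three natural strengthenings of them are false.

**Example 1.** Let $U$ be the unit ball in $\mathbb R^3$, and let
$$\dot y=u,\qquad \dot s=1-y_3+\kappa y_1u_2 .$$
On $[-\delta,\delta]$, $0<\delta<1$, take $y=(0,0,|t|)$. Up to a positive factor, (3) has exactly one nonzero solution, namely $\psi_s=1$, $\psi_y=(0,0,t)$. The maximum is strict and nondegenerate for $t\ne0$, and there is no singular arc. At $t=0$ we have $h=0$, $B_{03}=1$ and $B_{12}=\kappa$, and the other entries above the diagonal vanish. If $\kappa\ne0$, the rank is four, so the process is not optimal, however small $\delta$ and $\kappa$ may be.

If $\kappa=0$, a trajectory of duration $T'$ with the same end values of $y$ increases $s$ by at most $(1-\delta)T'+T'^2/4$. This bound is strictly increasing in $T'$, and our process attains it. Hence the process is optimal, and rank two does occur in Theorem 4.

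**Example 2.** Theorem 3(a) does not extend to brackets of length three. Let $U$ be the unit circle in $\mathbb C$, let $\beta=1/(1+i)$, and let
$$\dot y=u,\qquad \dot s=1-|y-\beta su|^2 .$$
The process $u=e^{i\log t}$, $y=\beta tu$, $s=t$ is optimal, because $\dot s\le1$ on every trajectory. Every point of $U$ is a right limit value at $t=0$. Any $\psi$ satisfying (3) is constant, and the constancy of $H$ forces $\psi_y=0$. But at the origin
$$[f_1,[f_1,f_{-1}]]=-\big(2|1+\beta|^2+2(1-|\beta|^2)\big)\partial_s=-6\,\partial_s,$$
where $f_{\pm1}$ are the fields for $u=\pm1$.

**Example 3.** In Theorem 2 the summability of $k$ cannot be replaced by $k\in L^p$ for any $p>1$. Take an integer $j\ge2$ such that $\alpha=(2j-2)/(2j-1)\ge1/p$. Let $U$ be the unit ball in $\mathbb R^3$, and let $\dot s=1/\rho$, $\dot y=u/\rho$, where $\rho$ is smooth and positive, and
$$\rho=1+\frac{|u|^{2j}}{2j}-su_3+y_1u_2\qquad\text{for }|s|,|y|\le\tfrac14 .$$
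Start at the origin, and use $u=(0,0,s^{1/(2j-1)})$ until $s=s_0\le1/4$. The duration is $\int_0^{s_0}\rho\,ds$. For another control $\tilde u$, convexity of the function $q\mapsto q^j$ on $q\ge0$ shows that the excess of duration is at least
$$\frac12\int_0^{s_0}s^\alpha|\tilde u-u|^2ds-\Big(\int_0^{s_0}|\tilde u-u|\,ds\Big)^2 .$$
By the Cauchy–Schwarz inequality this is nonnegative if $\int_0^{s_0}s^{-\alpha}ds\le1/2$. So the process is optimal for small $s_0$.

Since $u$ is interior to $U$, (3) forces $\nu>0$. For the family $v=u+\theta$ one finds
$$R_{11}=R_{22}=\nu s^\alpha/\rho,\qquad \psi\cdot[g_1,g_2]=-\nu/\rho^2 .$$
By (8) and (11), $k(t)\ge ct^{-\alpha}$ with $c>0$, and hence $k\notin L^p$.

Several devices used above are borrowed. Needle variations are used as in [1], and the change of time is due to Dubovitskii and Milyutin [15]. The penalty proof of the Lemma follows Arutyunov's method [7]. Second variations under changes of time, and the associated curves of Lagrangian planes, come from Agrachev and Gamkrelidze [8] and from [9]; the plane $\Lambda(t)$ is a version of their Jacobi curve. Adding $\varepsilon I$ to a degenerate Legendre form goes back to Jacobson and Speyer [16]. Counting intersections by the eigenvalues of a unitary matrix belongs to symplectic Sturm theory [17].
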